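# The Statistical Cost of Bounding the Signature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression on the bounded signature of a stochastic process is consistent for every distribution of the data. We ask how fast it learns the targets that motivate signature methods in the first place, namely linear functionals of the ordinary signature. For the standard normalisation and Brownian or non-degenerate Gaussian regressors in dimension at least two, we prove that no non-constant signature polynomial, and no non-constant output of a linear controlled differential equation, satisfies a source condition of any order. If the ridge parameter decays at most polynomially, even the terminal value of the path is learned more slowly than every power of the sample size $N$. For Brownian motion with a heavy-tailed volatility, signature polynomials are learned this slowly under every choice of ridge parameter. Both obstructions disappear when the normalising factor is rounded down to a sparse grid. The resulting estimator needs no tuning, remains universally consistent, and learns signature polynomials of Gaussian regressors with mean squared error $N^{-1+o(1)}$.

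**Keywords:** stochastic processes, nonparametric regression, robust signature, kernel ridge regression, source conditions, potential theory

## 1 Introduction

Regression on time-dependent data requires features in which the relevant dependencies take a simple form. The signature $S(x)$ of a path $x$ is a natural candidate. Increments, areas, polynomial time averages and the solutions of linear differential equations driven by $x$ are all linear in $S(x)$. This is the basis of the signature linear model [12, 7].

The signature is unbounded, however, and its statistical use depends on moment assumptions. Chevyrev and Oberhauser [6] removed this restriction by multiplying the $m$-th level by $\lambda(x)^m$, where the factor $\lambda(x)\in(0,1]$ shrinks the signature into a fixed ball. Schell and Alaifari [16] showed that the resulting *bounded signature* $\Phi(x)$ yields universally consistent estimators of conditional expectations. Their error bounds involve a modulus $\vartheta_F$, which records how large a linear functional of $\Phi$ must be to approximate the target $F$. This modulus is left unevaluated, which suggests the question:

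$$\textit{how fast does regression on } \Phi \textit{ learn a linear functional of } S\,? \tag{1}$$

One might expect the loss to be negligible. The time coordinate of $\Phi$ equals $\lambda$, so every coordinate of $S$ is a simple quotient,

$$S_w=\Phi_w/\Phi_0^{|w|}. \tag{2}$$

We show that the division in (2) destroys polynomial rates of convergence. We also show that it becomes cheap if $\lambda$ is confined to the values $\frac12,\frac14,\frac1{16},\frac1{256},\dots$ The table lists squared $L^2$-errors for non-constant targets in dimension $d\ge2$. A ridge parameter is called *moderate* if it is at least $N^{-C}$ for some $C$.

| Regressor | Target | Standard normalisation (lower bound) | Rounded normalisation (upper bound) |
|---|---|---|---|
| Brownian, or Gaussian with full support | signature polynomial | $N^{-o(1)}$, moderate ridge | $N^{-1+o(1)}$ |
| the same | output of a linear equation, or element of the ordinary signature RKHS | $N^{-o(1)}$, moderate ridge | $N^{-1/3+o(1)}$ |
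| Brownian, with Pareto volatility of index $\alpha>2$ | terminal value | $c(\log N)^{-3\alpha}$, moderate ridge; $N^{-o(1)}$, any ridge | $N^{-\beta}$ for some $\beta>0$ |

The main work lies in the Gaussian lower bound. We append to a path a thin excursion that changes its normalising factor but hardly changes the target. Letting this excursion become complex, we use Liouville's theorem to continue any fast approximation to complex paths at which $\lambda=0$. The bounded signature of such a path is trivial, and this forces the target to be constant.

Section 2 fixes the setting. Section 3 treats Gaussian regressors (Theorem 3.2), and Section 4 treats heavy-tailed ones (Theorem 4.1). Section 5 introduces the rounded estimator and derives its rates (Theorem 5.3). The longer proofs are collected in Appendix B.

We end this introduction with the related literature. The $L^p$-density of bounded signature functionals is due to [16] and [2]. The closest quantitative work is by Bayer and Kellermann [1]. They obtain an excess risk of order $N^{-1/2}$ for the ordinary and for the bounded signature kernel, assuming that the target lies in the respective reproducing kernel Hilbert space (RKHS). For Brownian data with $d\ge2$ and the standard normalisation, Theorem 3.2 shows that only constants meet both assumptions. Rates for truncated ordinary signatures are given in [7, 11]. Slow approximation by analytic kernels is known for non-smooth targets [17], whereas our targets may be linear in the path. The principle that fast approximation forces analytic continuation goes back to Bernstein and Walsh, see [15, Chapter 6]. Our excursions are perturbations of the tree-like paths of [10], and our upper bounds use the leave-one-out method of [18, 14].

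## 2 Time-Dependent Data and the Bounded Signature

This section recalls the signature (Section 2.1), defines the estimator under study (Section 2.2), and introduces our targets and regressors (Section 2.3). The letters $c,C$ denote positive constants whose values may change.

### 2.1 Paths and Their Signatures

Let $\mathcal C^1$ be the space of absolutely continuous paths $[0,1]\to\mathbb R^d$ that start at the origin, with the 1-variation norm. To admit Brownian data, we work in the larger Polish space $\mathcal X$ of geometric $\frac52$-rough paths starting at the origin [9]. Readers concerned only with absolutely continuous data may take $\mathcal X=\mathcal C^1$. We write $x+h$ for the translation of $x$ by $h\in\mathcal C^1$, and $\sigma x$ for its dilation by $\sigma>0$.

Consider power series $\boldsymbol t=\sum_w\boldsymbol t_w w$ in non-commuting letters $e_0,\dots,e_d$, with real or complex coefficients. Let $\pi_m$ and $\pi_{[m]}$ project onto the words of length $m$ and of length at most $m$. Put

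$$\langle\boldsymbol s,\boldsymbol t\rangle=\sum_w\boldsymbol s_w\boldsymbol t_w,\qquad \|\boldsymbol t\|^2=\sum_w|\boldsymbol t_w|^2,\qquad \|\boldsymbol t\|_1=\sum_m\|\pi_m\boldsymbol t\|,\qquad \delta_r\boldsymbol t=\sum_m r^m\pi_m\boldsymbol t.$$

The pairing is *bilinear*, also for complex series. By Young's inequality, $\|\boldsymbol{st}\|$ is bounded by both $\|\boldsymbol s\|_1\|\boldsymbol t\|$ and $\|\boldsymbol s\|\|\boldsymbol t\|_1$. Let $\mathcal H$ be the Hilbert space of real series with $\|\boldsymbol t\|<\infty$. Let $\tau_\downarrow$ be the topology of the norms $\|\delta_R\cdot\|_1$, $R>0$.

We write $\mathfrak{sig}$ for the signature, and $S(x)$ for the signature of the time-augmented path $(t,x_t)$, with time letter $e_0$. We set $S_m=\pi_mS$ and use two standard facts.

**(S1)** Signatures satisfy Chen's identity and the shuffle identity. The coordinates of $S$ generate the Borel $\sigma$-algebra of $\mathcal X$. See [16, Lemma 4.3], whose proof extends to rough paths by [3].

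**(S2)** In every dimension, $(x,h)\mapsto\mathfrak{sig}(x+h)$ is $\tau_\downarrow$-continuous ([9, Section 9.4], [5, Corollary 5.5]). Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ extends this to complex $h$. On a finite-dimensional complex space of paths $h$, the coordinates of $S(x+h)$ are polynomials, so $h\mapsto S(x+h)$ is entire.

### 2.2 The Standard Normalisation and Its Ridge Estimator

Fix $M>1$ and a rational number $a>0$, for instance $M=4$ and $a=1$. The explicit normalisation of [6], which we call *standard*, is built from

$$\psi(y)=\begin{cases}y,&1\le y\le M,\\ \bar\psi-b\,y^{-a},&y>M,\end{cases}\qquad \bar\psi=M(1+1/a),\quad b=M^{1+a}/a.$$

The factor $\lambda(x)\in(0,1]$ and the bounded signature are defined by

$$\|\delta_{\lambda(x)}S(x)\|^2=\psi\big(\|S(x)\|^2\big),\qquad \Phi(x)=\delta_{\lambda(x)}S(x). \tag{3}$$

The associated RKHS $\mathcal H_\kappa$ consists of the functions $g=\langle\ell,\Phi\rangle$ with $\ell\in\mathcal H$. The norm $\|g\|_\kappa$ is the least norm of such an $\ell$.

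Let $X$ have law $\mu$ on $\mathcal X$, and let $Z$ be a square-integrable response with regression function $F(X)=\mathbb E[Z\mid X]$. Given iid copies $(X_i,Z_i)_{i\le N}$, Algorithm II of [16] computes

$$\hat F_\rho=\operatorname*{arg\,min}_{g\in\mathcal H_\kappa}\ \frac1N\sum_{i=1}^N\big(Z_i-g(X_i)\big)^2+\rho\|g\|_\kappa^2. \tag{4}$$

For $\rho=0$ we take the minimiser of least norm. The parameter $\rho=\rho_N$ may depend on the data. The explicit guarantees of [16, Theorem 5.9] require $\rho_N\gtrsim N^{-1/2}$, which is moderate. Comparing with $g=0$ in (4) gives $\rho\|\hat F_\rho\|_\kappa^2\le N^{-1}\sum_iZ_i^2$. For moderate parameters there is therefore a $C$ with

$$\mathbb P\big(\|\hat F_\rho\|_\kappa\le N^C\big)\longrightarrow1. \tag{5}$$

Our lower bounds thus reduce to estimates for

$$\mathcal E_F(B)=\inf\big\{\|F-g\|_{L^2(\mu)}:\ \|g\|_\kappa\le B\big\}.$$

### 2.3 Targets and Regressors

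**Definition 2.1 (Linear Targets).** A function $F:\mathcal X\to\mathbb R$ is a *linear target* if it has one of the following forms.

(i) $F=\langle\ell,S\rangle$ with $\ell\in\mathcal H$. If $\ell=\pi_{[m]}\ell$, we call $F$ a *signature polynomial* of degree at most $m$.

(ii) $F=u^\top\mathsf A(S)v$, where $u,v$ are vectors and $\mathsf A$ is the algebra homomorphism that sends $e_0,\dots,e_d$ to given real square matrices $\mathsf A_0,\dots,\mathsf A_d$.

Class (i) is the RKHS of the ordinary signature kernel. Class (ii) consists of the terminal outputs $y_1v$ of the equations $\mathrm dy=y\mathsf A_0\,\mathrm dt+\sum_{i\ge1}y\mathsf A_i\,\mathrm dx^i$ with $y_0=u^\top$. In both cases $F=\langle\ell,S\rangle$ for a series with $\|\pi_m\ell\|\le C^{m+1}$.

**Definition 2.2 (Regressors).** The law $\mu$ of $X$ is *quasi-invariant* if there is a dense subspace $\mathcal K\subseteq\mathcal C^1$ such that the law of $X+h$ is absolutely continuous with respect to $\mu$ for all $h\in\mathcal K$. It is of *Gaussian type* if, for some $K>0$,

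$$\mathbb E\big[\|S_m(X)\|^q\big]^{1/q}\le\big(K\sqrt{q/m}\,\big)^m\qquad(m\ge1,\ q\ge2). \tag{6}$$

**Lemma 2.3.** *Stratonovich Brownian motion is quasi-invariant and of Gaussian type. So is every Gaussian measure of full support on $\mathcal C^1$, such as the law of integrated Brownian motion.*

*Proof.* See Appendix B.1. □

**Lemma 2.4.** *Let $\lambda_0(x)=\max\{r\in(0,1]:\|\delta_rS(x)\|^2\le M\}$. Then $\lambda(\sigma x)\ge\lambda_0(x)/\sigma$ for all $\sigma\ge1$. If $X$ is of Gaussian type, then $\mathbb P(\lambda_0(X)<r)\le Ce^{-c/r^2}$.*

*Proof.* See Appendix B.1. □

## 3 Failure of Polynomial Rates for Gaussian Regressors

The right-hand side of the equation in (3) involves the undamped signature, while the left-hand side suppresses its high levels. Section 3.1 constructs perturbations that are seen only by the right-hand side. Section 3.2 uses them to prove the main lower bound.

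### 3.1 Excursions That Act Only on the Normalisation

Given $x\in\mathcal X$ and $h\in\mathcal C^1$, define the entire function

$$Q(r,z)=\big\langle\delta_rS(x+zh),\,\delta_rS(x+zh)\big\rangle,\qquad(r,z)\in\mathbb C^2.$$

**Lemma 3.1 (Excursions).** *Let $d\ge2$, let $F$ be a linear target, and let $\mathcal D\subseteq\mathcal C^1$ be dense. For all $x$ and $h$ there are an integer $k\ge1$, an entire function $\Gamma$ that is positive on $\mathbb R$, and paths $\xi_j,\chi_j\in\mathcal D$ with the following property. Put*

$$x_j(z,t)=x+zh+\xi_j+t\chi_j,\qquad Q_j(r,z,t)=\big\langle\delta_rS(x_j(z,t)),\,\delta_rS(x_j(z,t))\big\rangle.$$

*Then, as $j\to\infty$ and locally uniformly in $(z,t)\in\mathbb C^2$,*

$$\sup_{|r|\le1/2}|Q_j(r,z,t)-Q(r,z)|\to0,\qquad Q_j(1,z,t)\to Q(1,z)+\Gamma(z)t^{2k}, \tag{7}$$

$$F(x_j(z,t))\to F(x+zh). \tag{8}$$

*Proof.* See Appendix B.2.1. □

### 3.2 No Linear Target Satisfies a Source Condition

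**Theorem 3.2.** *Let $d\ge2$, let $\mu$ be quasi-invariant, and let $F$ be a linear target that is not $\mu$-a.s. constant. For every $\gamma>0$ there are $\eta>0$ and $B_0$ such that*

$$\mu\big(|F-g|>B^{-\gamma}\big)\ge\eta\qquad\text{whenever } B\ge B_0\text{ and }\|g\|_\kappa\le B. \tag{9}$$

*In particular, $\mathcal E_F(B)\ge B^{-o(1)}$.*

*Sketch of Proof.* Suppose that functions of norm $B_n\to\infty$ approximate $F$ to within $B_n^{-\gamma}$. By Lemma 3.1 we can prescribe a normalising factor $r$ and solve (3) for the amplitude $t$ of an excursion. The approximation errors then become holomorphic in $(r,z)$, and they are $O(B_n)$ on every compact set. Their exponent in the scale $B_n$ is thus bounded above and essentially subharmonic. Liouville's theorem carries the exponent $-\gamma$ from large real $z$ to all $z$, and a second step carries it to $r=0$. There the value of an approximant does not depend on the path. The full proof is in Appendix B.2.3. □

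**Corollary 3.3.** *Let $F$ and $\mu$ be as in Theorem 3.2, with $F(X)=\mathbb E[Z\mid X]$. For moderate ridge parameters and every $\gamma>0$,*

$$\mathbb P\big(\|\hat F_\rho-F\|_{L^2(\mu)}^2\ge N^{-\gamma}\big)\longrightarrow1.$$

*Proof.* Combine (5) and (9). □

**Remark 3.4.** The corollary includes noiseless observations of the terminal value $Z=X^1_1$. In the notation of [16, (84)], the theorem gives $\vartheta_F(\varepsilon)=o(\varepsilon^C)$ for every $C$. A source condition places $F$ in the range of a positive power of the kernel's integral operator. By spectral truncation, $\mathcal E_F$ would then decay polynomially, so no such condition holds. ◆

**Remark 3.5 (Scope).** The proof uses $d\ge2$ and the algebraic form of $\psi$. We do not know whether Theorem 3.2 holds for $d=1$ or for irrational $a$. Nor do we know whether Corollary 3.3 extends to superpolynomially small ridge parameters. The next section removes this last restriction for heavy-tailed regressors. ◆

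## 4 Logarithmic Lower Bounds for Heavy-Tailed Regressors

Heavy tails are a main reason for bounding the signature, and here the cost is much higher. We consider the scale mixtures

$$X=\sigma W,\qquad \mathbb P(\sigma>s)=s^{-\alpha}\quad(s\ge1), \tag{10}$$

where $\alpha>0$, the process $W$ is independent of $\sigma$, and $W_1\ne0$ almost surely.

**Theorem 4.1.** *Let $X$ be as in (10). Let $F(X)=\mathbb E[Z\mid X]$ for a signature polynomial $F\in L^2(\mu)$ that is not $\mu$-a.s. constant.*

(i) *For all large $B$, we have $\mathcal E_F(B)^2\ge c(\log B)^{-3\alpha}$. For moderate ridge parameters, therefore, $\|\hat F_\rho-F\|^2_{L^2(\mu)}\ge c(\log N)^{-3\alpha}$ with probability tending to one.*

(ii) *If $W$ is a Brownian motion and $d\ge2$, then for every $\gamma>0$,*

$$\mathbb P\Big(\inf_{\rho\ge0}\|\hat F_\rho-F\|^2_{L^2(\mu)}\ge N^{-\gamma}\Big)\longrightarrow1.$$

*Sketch of Proof.* For $\sigma\ge C\log B$, a function of norm $B$ is essentially a polynomial of degree $O(\log B)$ in $1/\sigma$. Such a polynomial cannot reproduce the pole of $F$ at $1/\sigma=0$. For (ii), the sample is so well separated that it has an interpolant of norm $\exp(N^{o(1)})$, and this norm bounds that of every ridge estimator. See Appendix B.3. □

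## 5 Regression with a Rounded Normalisation

Both lower bounds exploit the continuum of values taken by $\lambda$. If $\lambda$ takes only a few values on most of the data, then (2) can be carried out exactly by interpolation (Section 5.1). This leads to a modified estimator (Section 5.2), whose rates we derive in Section 5.3.

### 5.1 Exact Division on a Sparse Grid

Let $\theta_j=2^{-2^j}$ for $j\ge0$, and define

$$\lambda^\flat(x)=\max\{\theta_j:\theta_j\le\lambda(x)/2\},\qquad\Phi^\flat(x)=\delta_{\lambda^\flat(x)}S(x).$$

Since $\theta_{j+1}=\theta_j^2$,

$$\lambda^2/4\le\lambda^\flat\le\lambda/2,\qquad\|\Phi^\flat\|^2\le\bar\psi,\qquad\|\Phi^\flat-\pi_{[l]}\Phi^\flat\|^2\le4^{-l}\bar\psi. \tag{11}$$

Let $(\mathcal H_\flat,\|\cdot\|_\flat)$ be the RKHS with feature map $\Phi^\flat$. This map is discontinuous, so it falls outside [16, Definition 3.18]. The monotone class argument of [16, Proposition 4.5] still applies. Indeed, the coordinates of $\Phi^\flat$ are bounded and measurable, they span a unital algebra, and they generate the Borel $\sigma$-algebra by (2) and (S1). Hence

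$$\mathcal H_\flat\text{ is dense in }L^2(\mu)\text{ for every law }\mu. \tag{12}$$

**Lemma 5.1.** *Let $F=\sum_{k\le m}F_k$ with $F_k=\langle\pi_k\ell,S\rangle$. Let $R\ge2$, and let $J\le1+\log_2\log_2R$ be the number of grid points $\theta_j\ge1/R$. There is a $g\in\mathcal H_\flat$ with*

$$|F-g|\le\mathbb 1_{\{\lambda^\flat<1/R\}}\sum_{k=1}^m|F_k|,\qquad\|g\|_\flat\le(2R)^{m+1}(m+J)^J\,\|\pi_{[m]}\ell\|_1.$$

*Proof.* For $k\ge1$, let $P_k$ be the polynomial of degree less than $J$ that interpolates $s^{-k}$ at $\theta_0,\dots,\theta_{J-1}$. Its Newton form is

$$P_k(s)=\sum_{i<J}\frac{\mathsf h_{k-1}(\theta_0^{-1},\dots,\theta_i^{-1})}{\theta_0\cdots\theta_i}\prod_{l<i}(\theta_l-s),$$

where $\mathsf h_{k-1}$ is the complete homogeneous symmetric polynomial of degree $k-1$. For $0<s<\theta_{J-1}$, all summands and the Newton remainder are positive, so $0\le s^kP_k(s)\le1$. The first claim follows for

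$$g=F_0+\sum_{k=1}^mP_k(\lambda^\flat)\langle\pi_k\ell,\Phi^\flat\rangle=F_0+\sum_{k=1}^m(\lambda^\flat)^kP_k(\lambda^\flat)F_k.$$

We have $\sum_{l<J}\theta_l^{-1}\le2R$, $(\theta_0\cdots\theta_i)^{-1}=\theta_i^{-2}/2$ and $\prod_l(1+\theta_l)\le2$. The moduli of the coefficients of $P_k$ therefore sum to at most $(2R)^{k+1}$. Multiplication by $\lambda^\flat=\langle e_0,\Phi^\flat\rangle$ acts on coefficients as the shuffle with $e_0$, which on level $k$ is a sum of $k+1$ isometries. Fewer than $J$ such multiplications increase the norm by a factor of at most $(m+J)^J$. □

### 5.2 The Rounded Estimator

> **Algorithm: Rounded Signature Regression**
>
> 1. **Input:** Samples $(X_i,Z_i)_{i\le N}$.
> 2. Compute the factors $\lambda^\flat(X_i)$ and the matrix $\mathbf K=\big(\langle\Phi^\flat(X_i),\Phi^\flat(X_j)\rangle\big)_{i,j}$. Its entries are ordinary signature kernels of the rescaled, time-augmented paths.
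> 3. Solve $(\mathbf K+\bar\psi\,\mathbf I)\,\boldsymbol c=(Z_i)_{i\le N}$.
> 4. **Output:** $\hat F^\flat=\sum_ic_i\langle\Phi^\flat(X_i),\Phi^\flat(\cdot)\rangle$.

This is (4) in the space $\mathcal H_\flat$ with $\rho=\bar\psi/N$. We write $\mathcal R_N=\mathbb E\|\hat F^\flat-F\|^2_{L^2(\mu)}$ and $\varsigma^2(X)=\operatorname{Var}(Z\mid X)$. The following leave-one-out estimate is of a standard type [18, 14].

**Lemma 5.2.** *Let $\mathbf H=\mathbf K(\mathbf K+\bar\psi\mathbf I)^{-1}$ be formed from $N+1$ independent copies of $X$. Then $0\le\mathbf H_{11}\le\frac12$, and for all $g\in\mathcal H_\flat$ and $l\ge0$,*

$$\mathcal R_N\le4\|F-g\|^2_{L^2(\mu)}+\frac{4\bar\psi}{N}\|g\|_\flat^2+4\,\mathbb E\big[\mathbf H_{11}\varsigma^2(X_1)\big], \tag{13}$$

$$\mathbb E\,\mathbf H_{11}\le\frac{(d+1)^{l+1}}N+\frac1{\bar\psi}\,\mathbb E\|\Phi^\flat(X)-\pi_{[l]}\Phi^\flat(X)\|^2. \tag{14}$$

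*Proof.* See Appendix B.4. □

### 5.3 Universal Consistency and Polynomial Rates

**Theorem 5.3.** *For every law of $(X,Z)$ with $\mathbb EZ^2<\infty$, we have $\mathcal R_N\to0$. If $\varsigma^2$ is bounded, then the following also hold.*

(i) *If $X$ is of Gaussian type and $F$ is a signature polynomial, then $\mathcal R_N\le N^{-1+o(1)}$.*

(ii) *If $X$ is of Gaussian type and $F$ is any linear target, then $\mathcal R_N\le N^{-1/3+o(1)}$.*

(iii) *If $F$ is a signature polynomial of degree at most $m$ and $\mathbb E\lambda(X)^{-q}<\infty$ for some $q>2m$, then $\mathcal R_N\le CN^{-\beta}$, where*

$$\beta=\min\Big\{\frac{q-2m}{q+2m+8},\ \frac{\log4}{\log(4d+4)}\Big\}.$$

*By Lemma 2.4, part* (iii) *covers the mixtures* (10) *with $W$ of Gaussian type and $\alpha>2m$.*

*Proof.* By (11) and (14), after optimising $l$,

$$\mathbb E\,\mathbf H_{11}\le CN^{-\log4/\log(4d+4)}. \tag{15}$$

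Since $\mathbf H_{11}\le\frac12$ and $\varsigma^2$ is integrable, the last term of (13) tends to zero. Consistency now follows from (12).

Let $X$ be of Gaussian type. By (6), the last expectation in (14) is at most $\sum_{k>l}(2K^2/k)^k$. Taking $l=\lceil2\log N/\log\log N\rceil$ gives $\mathbb E\,\mathbf H_{11}\le N^{-1+o(1)}$. Lemma 2.4 and (11) give $\mathbb P(\lambda^\flat<1/R)\le Ce^{-cR}$. Apply Lemma 5.1 to the truncation $F_{\le m}$ of a linear target. By Hölder's inequality and (6), the resulting function $g$ satisfies

$$\|F_{\le m}-g\|_{L^2(\mu)}\le Ce^{-cR},\qquad\|g\|_\flat\le(CR)^{m+1}(m+J)^J,$$

with constants independent of $m$ and $R$.

For (i), keep $m$ fixed and take $R=(\log N)^2$ in (13). For (ii), note that $\|F-F_{\le m}\|_{L^2(\mu)}\le m^{-m/2+o(m)}$ by (6). With $R=m(\log m)^2$, the first two terms of (13) are at most $m^{-m+o(m)}+m^{2m+o(m)}/N$. Now take $m=\lceil\log N/(3\log\log N)\rceil$.

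For (iii), use $|F_k|\le C\lambda^{-k}$ and (11). Lemma 5.1 yields $\|g\|_\flat\le CR^{m+2}$ and

$$\|F-g\|_{L^2(\mu)}^2\le C\,\mathbb E\big[\lambda^{-2m}\mathbb 1_{\{\lambda<2/\sqrt R\}}\big]\le CR^{-(q-2m)/2}.$$

Take $R=N^{2/(q+2m+8)}$ in (13), and use (15). □

**Remark 5.4.** The improvement comes from the rounding, not from the factor $\frac12$. Since $\langle\ell,\delta_{\lambda/2}S\rangle=\langle\delta_{1/2}\ell,\Phi\rangle$, our lower bounds on $\mathcal E_F$ also hold for the unrounded factor $\lambda/2$. Taking $Z=f(Y)$ for a second process $Y$ gives an estimator of the regression operator $f\mapsto\mathbb E[f(Y)\mid X=\cdot\,]$ that is universally consistent in the sense of [16, Definition 2.6]. ◆

## Appendix A Notation

| Symbol | Meaning | Section |
|---|---|---|
| $S,\ S_m$ | time-augmented signature and its $m$-th level | 2.1 |
| $\psi,\ \bar\psi,\ M,\ a,\ b$ | the standard normalisation and its constants | 2.2 |
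| $\lambda,\ \Phi,\ \mathcal H_\kappa$ | normalising factor, bounded signature and its RKHS | 2.2 |
| $\mathcal E_F(B)$ | distance from $F$ to the ball of radius $B$ in $\mathcal H_\kappa$ | 2.2 |
| $\lambda^\flat,\ \Phi^\flat,\ \mathcal H_\flat$ | rounded counterparts of $\lambda,\ \Phi,\ \mathcal H_\kappa$ | 5.1 |

## Appendix B Deferred Proofs

### B.1 Ad Section 2

*Proof of Lemma 2.3.* Quasi-invariance is the Cameron–Martin theorem. For a Gaussian measure of full support, the Cameron–Martin space is dense. For Brownian motion, it is dense in $\mathcal C^1$, and its shifts act on the Stratonovich lift by translation [9, Section 15.8].

For a Gaussian measure on $\mathcal C^1$, Fernique's theorem bounds the $L^q$-norm of $L=1+\|X\|_{1\text{-var}}$ by $C\sqrt q$. Since $\|S_m\|\le L^m/m!$, this gives (6).

For Brownian motion, Fawcett's formula reads $\mathbb ES=\exp(e_0+\frac12\sum_{i\ge1}e_i^2)$, see [13]. Each coefficient of $\mathbb ES$ on level $2m$ therefore lies in $[0,1/m!]$. The shuffle identity gives $\mathbb E\langle w,S\rangle^2\le4^m/m!$ for $|w|=m$. Each such coordinate lies in the Wiener chaos of order at most $m$, so hypercontractivity bounds the left side of (6) by $\big((4(d+1)q)^m/m!\big)^{1/2}$. □

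*Proof of Lemma 2.4.* Put $r=\lambda_0(x)/\sigma\le1$. The coordinates of $\delta_rS(\sigma x)$ are those of $\delta_{\lambda_0(x)}S(x)$, multiplied by non-positive powers of $\sigma$. Hence

$$\|\delta_rS(\sigma x)\|^2\le\min\{M,\|S(\sigma x)\|^2\}\le\psi(\|S(\sigma x)\|^2),$$

and so $r\le\lambda(\sigma x)$.

If $\lambda_0(X)<r\le1$, then $\|\delta_rS(X)-1\|>\sqrt{M-1}$. By (6), this variable has $L^q$-norm at most $\sum_{m\ge1}(rK\sqrt q)^m$. For $q=c/r^2\ge2$ with $c$ small, the sum is at most $\sqrt{M-1}/e$. Markov's inequality gives the bound $e^{-q}$. □

### B.2 Ad Section 3

#### B.2.1 Proof of Lemma 3.1

If $F$ belongs to class (i) of Definition 2.1, put $\mathsf A_i=0$ throughout.

*Step 1: the tip of the excursion.* The space of homogeneous Lie polynomials of degree $k$ in $e_1,e_2$ has dimension tending to infinity with $k$. So there is a nonzero real one, $L$, of some degree $k\ge2$, with $\mathsf A(L)=0$. Fix an integer $k'\ge k(2+2\|\mathsf A_1\|)$. By Chow's theorem [9, Theorem 7.28], some piecewise linear path $\omega$ has the signature $\exp(L)$ up to level $k'$. As $s\to0$ in $\mathbb C$,

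$$\|\delta_s\mathfrak{sig}(\omega)-1-s^kL\|=O(|s|^{2k}),\qquad\mathsf A(\delta_s\mathfrak{sig}(\omega))=\mathrm{Id}+O(|s|^{k'}). \tag{16}$$

*Step 2: amplification.* Put $\nu_T=\|e^{Te_1}Le^{-Te_1}\|$. We claim that $\nu_T\ge e^{3T/2}$ for large $T$.

Every word in $L$ contains $e_2$. It is thus uniquely of the form $e_1^iwe_1^{i'}$, where $w$ begins and ends with $e_2$. Fix a $w$ that occurs, and let $c_{ii'}$ be the corresponding coefficients of $L$. For $n=\lfloor\beta T\rfloor$ and $n'=\lfloor\beta'T\rfloor$, the coefficient of $e_1^nwe_1^{n'}$ in $e^{Te_1}Le^{-Te_1}$ is

$$\frac{T^n(-T)^{n'}}{n!\,n'!}\Big(\sum_{i,i'}c_{ii'}\beta^i(-\beta')^{i'}+o(1)\Big).$$

We can choose $\beta,\beta'$ arbitrarily close to $1$ with the sum nonzero. Since $T^n/n!=e^{T(\beta-\beta\log\beta)+o(T)}$, the claim follows.

Define $U_T=\nu_T^{-1}e^{Te_1}Le^{-Te_1}$ and $G_T(t)=e^{Te_1}\,\delta_s\mathfrak{sig}(\omega)\,e^{-Te_1}$, where $s=t\nu_T^{-1/k}$. Then $\|U_T\|=1$ and $\|\delta_{1/2}U_T\|\le\|L\|e^T/\nu_T\to0$. By (16), locally uniformly in $t$,

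$$\|G_T(t)-1-t^kU_T\|=O(e^{2T}\nu_T^{-2})\to0,\qquad\mathsf A(G_T(t))-\mathrm{Id}=O\big(e^{2T\|\mathsf A_1\|}\nu_T^{-k'/k}\big)\to0. \tag{17}$$

*Step 3: realisation by translations.* Split $[1-3\varepsilon,1]$ into three equal intervals. Let $\xi$ move linearly from $0$ to $Te_1$ on the first interval and back on the third. Let $\chi$ traverse $\nu_T^{-1/k}\omega$ on the second. Both paths are constant elsewhere.

Write $S^z=S(x+zh)$. As $\varepsilon\to0$, the variation of the time-augmented path $x+zh$ on these intervals vanishes. Chen's identity and (S2) give

$$S(x+zh+\xi+t\chi)\longrightarrow S^zG_T(t)\quad\text{in }\tau_\downarrow,$$

locally uniformly in $(z,t)$. For $T=j$, choose $\varepsilon$ small and then $\xi_j,\chi_j\in\mathcal D$ close to $\xi,\chi$. By (S2), we can arrange that for $|z|,|t|\le j$ the difference $S(x_j(z,t))-S^zG_j(t)$ and its image under $\mathsf A$ have norm at most $1/j$. With (17), this proves (8) for class (ii). It also gives, locally uniformly,

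$$\|S(x_j(z,t))-S^z-t^kS^zU_j\|\to0. \tag{18}$$

*Step 4: the limits.* We have $\|S^zU_j\|\le\|S^z\|_1$ and $\|\delta_{1/2}(S^zU_j)\|\to0$. With (18), this gives the first limit in (7). Moreover, for every $m$,

$$|\langle\ell,S^zU_j\rangle|\le2^m\|\ell\|\,\|\delta_{1/2}(S^zU_j)\|+\|\ell-\pi_{[m]}\ell\|\,\|S^z\|_1.$$

So $\langle\ell,S^zU_j\rangle\to0$, uniformly for $z$ and $\ell$ in compact sets. This proves (8) for class (i), and it shows that $\langle S^z,S^zU_j\rangle\to0$.

The entire functions $\Gamma_j(z)=\langle S^zU_j,S^zU_j\rangle$ are locally bounded. For real $z$, the identity $U_j=(S^z)^{-1}S^zU_j$ gives $\Gamma_j(z)\ge\|(S^z)^{-1}\|_1^{-2}$. This bound is positive because $(S^z)^{-1}$ is the signature of the reversed path. By Montel's theorem, a subsequence of $(\Gamma_j)$ converges to an entire function $\Gamma$ that is positive on $\mathbb R$. Along this subsequence, (18) gives the second limit in (7). □

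#### B.2.2 Three Facts from Potential Theory

Subharmonic functions are allowed to be identically $-\infty$. Recall that a polar set meets $\mathbb R$ in a Lebesgue null set.

**Lemma B.1.**

(a) *Let open sets $\Sigma_j$ increase to a Riemann surface, and let $B_n\to\infty$. Let $\varphi_{j,n}$ be holomorphic on $\Sigma_j$ with $|\varphi_{j,n}|\le C_jB_n$, and put*

$$v=\limsup_{j\to\infty}\,\limsup_{n\to\infty}\frac{\log|\varphi_{j,n}|}{\log B_n}. \tag{19}$$

*Then there is a subharmonic $w\le1$ with $v\le w$ everywhere and $v=w$ off a polar set.*

(b) *Consider a connected, finite, unbranched cover of $\mathbb C\setminus P$, where $P$ is closed and discrete. Every subharmonic function on it that is bounded above is constant.*

(c) *If $w_1,\dots,w_l$ are subharmonic near $0$ and $\min_iw_i\le-\gamma$ a.e. on some interval $(0,r_0)$, then $\min_iw_i(0)\le-\gamma$.*

*Proof.* (a) Take a sequence of subharmonic functions that is locally bounded above. By the Brelot–Cartan theorem [15, Theorem 3.4.3], the upper semicontinuous regularisation of its limit superior is subharmonic and agrees with the limit superior off a polar set. Apply this in local charts, first in $n$ and then in $j$.

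(b) The maximum over each fibre is subharmonic and bounded above on $\mathbb C\setminus P$. It extends across $P$ and is constant by Liouville's theorem [15, Section 3.6]. The original function thus attains its supremum, and the maximum principle applies.

(c) Suppose not. Then $w=\sum_iw_i$ is finite at $0$. By upper semicontinuity, there is an $\varepsilon>0$ with $w\le w(0)-\varepsilon$ a.e. on a small interval $(0,r_1^2)$. The subharmonic function $\zeta\mapsto w(\zeta^2)$ obeys this bound a.e. on $(-r_1,r_1)$. Majorising it by its Poisson integrals on the upper and lower half-discs shows that it is at most $w(0)-\varepsilon/2$ at all non-real points near $0$. This contradicts the submean inequality at $0$. □

#### B.2.3 Proof of Theorem 3.2

Suppose that (9) fails for some $\gamma$. Then there are $B_n\ge2^n$ and $\ell_n\in\mathcal H$ with $\|\ell_n\|\le B_n$ and $\mu(|F-\langle\ell_n,\Phi\rangle|>B_n^{-\gamma})\le2^{-n}$. By the Borel–Cantelli lemma, the set

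$$\mathcal G=\big\{x:\ |F(x)-\langle\ell_n,\Phi(x)\rangle|\le B_n^{-\gamma}\text{ for all large }n\big\}$$

has full measure. We show that the constant terms $\pi_0\ell_n$ converge to $F(x)$ for $\mu$-a.e. $x$. This contradicts the assumption that $F$ is not a.s. constant.

*Step 1: a typical base path.* Choose a countable dense set $\mathcal D\subseteq\mathcal K$ and a path $h\in\mathcal D$ with $h_1\ne0$. By quasi-invariance and Fubini's theorem, $\mu$-a.e. $x$ satisfies

$$x+zh+\xi+t\chi\in\mathcal G\quad\text{for all }\xi,\chi\in\mathcal D\text{ and a.e. }(z,t)\in\mathbb R^2. \tag{20}$$

Fix such an $x$ and apply Lemma 3.1.

*Step 2: the complexified normalisation equation.* Write $a=a_1/a_2$ with positive integers $a_1,a_2$. Define

$$\Delta(r,z)=Q(1,z)^{a_1}\big(\bar\psi-Q(r,z)\big)^{a_2}-b^{a_2},$$

$$\Omega=\big\{(r,z)\in\mathbb C^2:\ |r|<\tfrac12,\ (\bar\psi-Q(r,z))\,\Gamma(z)\,\Delta(r,z)\ne0\big\}.$$

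Let $\Sigma$ be the set of $(r,z,y,t)\in\Omega\times\mathbb C^2$ with

$$y^{a_1}\big(\bar\psi-Q(r,z)\big)^{a_2}=b^{a_2},\qquad Q(1,z)+\Gamma(z)t^{2k}=y. \tag{21}$$

Both $y$ and $t$ are nonzero on $\Sigma$, so $\Sigma\to\Omega$ is a finite unbranched cover. At a point of $\Sigma$, consider the following equation in the unknown $t'$, with the principal branch of the power:

$$Q_j(1,z,t')=y\left(\frac{\bar\psi-Q(r,z)}{\bar\psi-Q_j(r,z,t')}\right)^{1/a}. \tag{22}$$

By (7), it converges locally uniformly to the second equation of (21), of which $t$ is a simple root. By Rouché's theorem, (22) has a unique root $t_j$ near $t$ for large $j$, and this root is holomorphic in the base point. We may thus choose relatively compact open sets $\Sigma_j\uparrow\Sigma$ on which $t_j$ is holomorphic, with $\sup_{\Sigma_j}|t_j-t|\to0$. Define on $\Sigma_j$

$$\varphi_{j,n}=\big\langle\ell_n,\delta_rS(x_j(z,t_j))\big\rangle-F(x_j(z,t_j)).$$

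These functions are holomorphic, and $|\varphi_{j,n}|\le C_jB_n$. Let $v:\Sigma\to[-\infty,1]$ be given by (19).

*Step 3: real points.* Let $E$ be the set of points of $\Sigma\cap\mathbb R^4$ with $r>0$, $Q(r,z)<\bar\psi$, $y>M$ and $t>0$. The coordinates $(r,z)$ identify $E$ with an open subset of $\mathbb R^2$.

Fix an open rectangle with compact closure in $E$, and let $j$ be large. On this rectangle, $t_j$ is real by uniqueness of the root, and $Q_j(1,z,t_j)>M$. By (21), equation (22) then reads $Q_j(r,z,t_j)=\psi(Q_j(1,z,t_j))$. In view of (3), this means that

$$\lambda(x_j(z,t_j))=r.$$

Hence $\varphi_{j,n}$ is the actual approximation error at the real path $x_j(z,t_j)$. It also follows that, for fixed $z$, the real-analytic map $r\mapsto t_j$ is injective. Its preimages of null sets are therefore null. By (20) and Fubini's theorem, $x_j(z,t_j)\in\mathcal G$ for a.e. point of the rectangle. Countably many rectangles cover $E$, so

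$$v\le-\gamma\quad\text{a.e. on }E. \tag{23}$$

*Step 4: continuation in $z$.* For real $r\neq0$ and real $z$, we have $Q(r,z)\ge r^2|x_1+zh_1|^2$, which tends to infinity with $z$. Since $Q(0,\cdot)=1<\bar\psi$, the function $\Delta(0,\cdot)$ is non-constant. Fix any $z_0\in\mathbb R$ with $\Delta(0,z_0)\ne0$. Choose $r_0>0$ such that $(r,z_0)\in\Omega$ and $|Q(r,z_0)|<\bar\psi$ for $|r|<r_0$.

Let $0<r<r_0$, and let $z_*$ be the first real point beyond $z_0$ with $Q(r,z_*)=\bar\psi$. As $z\uparrow z_*$, the positive solution $y$ of (21) tends to infinity and so exceeds both $M$ and $Q(1,z)$. The slice of $E$ at $r$ thus contains an interval. By (23), for a.e. $r$ we have $v\le-\gamma$ a.e. on this interval.

The slice of $\Omega$ at $r$ is the complement of the zero set of an entire function that does not vanish at $z_0$. Apply Lemma B.1 (a) and (b) to the component of the slice of $\Sigma$ that contains our interval. The subharmonic majorant of $v$ is constant there, and it equals $v$ a.e. on the interval. Hence $v\le-\gamma$ on the whole component, which has a point over $z_0$. We conclude that

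$$\text{for a.e. }r\in(0,r_0),\quad v\le-\gamma\ \text{ at some point of }\Sigma\text{ over }(r,z_0). \tag{24}$$

*Step 5: continuation to $r=0$.* Over the disc $\{|r|<r_0\}\times\{z_0\}$, the cover $\Sigma$ splits into finitely many sheets. Apply Lemma B.1 (a) to each of them. By (24) and Lemma B.1 (c), there is a point of $\Sigma$ over $(0,z_0)$ at which $v\le-\gamma$. At this point, $\varphi_{j,n}\to0$ as $n\to\infty$ for every large $j$. Since $\delta_0S=1$, this says that

$$\lim_{n\to\infty}\pi_0\ell_n=F(x_j(z_0,t_j))\qquad\text{for all large }j.$$

Letting $j\to\infty$ and using (8), we obtain $\lim_n\pi_0\ell_n=F(x+z_0h)$. This holds for all real $z_0$ outside a discrete set. By continuity, $\lim_n\pi_0\ell_n=F(x)$. □

### B.3 Ad Section 4

*Proof of Theorem 4.1 (i).* The variable $s=1/\sigma$ has density $\alpha s^{\alpha-1}$ on $(0,1)$. For a path $w$, write $F(w/s)=\sum_{i=0}^p\beta_is^{-i}$, where $\beta_0$ does not depend on $w$. Since $F$ is square-integrable and not a.s. constant, with positive probability the path $w=W$ satisfies $w_1\ne0$, $p\ge1$, $\beta_p\ne0$ and $\alpha>2p$. Fix such a $w$. Constants may depend on it.

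Let $V(s)$ be the series obtained from $S(w)$ by replacing $e_0$ with $se_0$. It is entire in $s$, and

$$S(w/s)=\delta_{1/s}V(s),\qquad\Phi(w/s)=\delta_{\zeta(s)}V(s),\quad\text{where }\zeta(s)=\lambda(w/s)/s.$$

Symmetrising the spatial part gives $\|\pi_mV(s)\|\ge|w_1|^m/m!$. Hence $\|S(w/s)\|^2\ge e^{c/s}$ for small $s>0$. Also, for real $s$, the function $\langle\delta_\zeta V(s),\delta_\zeta V(s)\rangle$ increases in $\zeta^2$ at rate at least $|w_1|^2$. By the implicit function theorem, it equals $\bar\psi$ along a function $\zeta_*(s)$ that is holomorphic near $0$ and positive for real $s$. By (3),

$$0\le\zeta_*(s)^2-\zeta(s)^2\le b\,|w_1|^{-2}\|S(w/s)\|^{-2a}.$$

For some $c_0>0$ and all small $s>0$, we therefore have

$$\|\Phi(w/s)-\delta_{\zeta_*(s)}V(s)\|\le Ce^{-c_0/s}. \tag{25}$$

Let $g=\langle\ell,\Phi\rangle$ with $\|\ell\|\le B$ and $B$ large. Put $\varepsilon=c_0/(2\log B)$ and $n=\lceil2\log B\rceil$. The function $\langle\ell,\delta_{\zeta_*(s)}V(s)\rangle$ is holomorphic and bounded by $CB$ on a fixed disc. Let $P$ be its Taylor polynomial of degree $n$. Cauchy's estimates and (25) give

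$$|g(w/s)-P(s)|\le C/B\qquad(0<s\le\varepsilon).$$

By Müntz's distance formula [4, Section 4.2], the distance in $L^2((0,\varepsilon),s^{\alpha-1}\mathrm ds)$ from $s^{-p}$ to the span of $s^{-p+1},\dots,s^n$ is

$$\frac{\varepsilon^{\alpha/2-p}}{\sqrt{\alpha-2p}}\prod_{i=1}^{n+p}\frac{i}{i+\alpha-2p}\ \ge\ c\Big(\frac{\varepsilon}{n^2}\Big)^{\alpha/2-p}\ \ge\ c(\log B)^{-3\alpha/2}.$$

This dominates $C/B$. It follows that

$$\liminf_{B\to\infty}\ (\log B)^{3\alpha}\inf_{\|g\|_\kappa\le B}\mathbb E|F(\sigma w)-g(\sigma w)|^2>0.$$

The infimum is measurable in $w$ because $\mathcal H$ is separable. Fatou's lemma in $w$ proves the bound on $\mathcal E_F$, and (5) gives the statement about $\hat F_\rho$. □

*Proof of Theorem 4.1 (ii).* Fix $\eta>0$.

*Step 1: separation of the sample.* Let $L_k=\pi_k\log\mathfrak{sig}(W)$. It takes values in the $k$-th layer of the free Lie algebra over $\mathbb R^d$, whose dimension $D$ tends to infinity with $k$. The truncated Brownian log-signature has a Schwartz density, namely the heat kernel of the free nilpotent group [8, Section 1.G]. So $L_k$ has a bounded density and all moments.

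The spatial part of $\Phi(X)$ is $\delta_\zeta\mathfrak{sig}(W)$, where $\zeta=\sigma\lambda(X)\ge\lambda_0(W)$. By Lemma 2.4, $1/\zeta$ has all moments. Moreover, $\zeta^kL_k$ is a polynomial function of the bounded vector $\pi_{[k]}\Phi(X)$, and hence a Lipschitz function of it.

Condition on an independent copy $X'$. If $\|\pi_{[k]}(\Phi(X)-\Phi(X'))\|\le\varepsilon$, then $L_k$ lies within $C\varepsilon\zeta^{-k}$ of a fixed line through the origin. Outside an event whose probability is smaller than every power of $\varepsilon$, both $\zeta^{-k}$ and $\|L_k\|$ are at most $\varepsilon^{-1/2}$. Then $L_k$ lies in a cylinder of volume $C\varepsilon^{(D-2)/2}$. Thus

$$\mathbb P\big(\|\pi_{[k]}(\Phi(X)-\Phi(X'))\|\le\varepsilon\big)\le C\varepsilon^{(D-2)/2}.$$

Choose $k$ with $\eta(D-2)>4$. By a union bound, the vectors $\pi_{[k]}\Phi(X_i)$, $i\le N$, are $N^{-\eta}$-separated with probability tending to one.

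*Step 2: an interpolant.* On this event, put $n=\lceil4\bar\psi N^{2\eta}\log(2N)\rceil$ and

$$g_i=\Big(1-\frac{\|\pi_{[k]}(\Phi-\Phi(X_i))\|^2}{4\bar\psi}\Big)^n.$$

Then $g_i(X_i)=1$, and $0\le g_i(X_j)\le1/(2N)$ for $j\ne i$. By diagonal dominance, some $g=\sum_ic_ig_i$ with $\sum_i|c_i|\le2\sum_i|Z_i|$ interpolates the data.

The expression in parentheses is a linear functional of $\pi_{[2k]}\Phi$ whose coefficients have total modulus at most $C$. A shuffle product of words of total length at most $2kn$ has at most $(2kn)!$ terms. Therefore $\|g_i\|_\kappa\le C^n(2kn)!$, and $\log\|g\|_\kappa\le N^{3\eta}$ with probability tending to one.

Comparing with $g$ in (4) gives $\|\hat F_\rho\|_\kappa\le\|g\|_\kappa$ for all $\rho\ge0$ simultaneously. By part (i), all these estimators have squared error at least $cN^{-9\alpha\eta}$. Since $\eta$ was arbitrary, the claim follows. □

### B.4 Ad Section 5

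*Proof of Lemma 5.2.* Take $N+1$ samples and write $\phi_i=\Phi^\flat(X_i)$. Then

$$\mathbf H_{ii}=\Big\langle\phi_i,\Big(\bar\psi+\sum_j\phi_j\otimes\phi_j\Big)^{-1}\phi_i\Big\rangle\le\frac{\|\phi_i\|^2}{\bar\psi+\|\phi_i\|^2}\le\frac12.$$

By the Sherman–Morrison formula, the estimator trained without sample $i$ takes the value $\sum_{j\ne i}\mathbf H_{ij}Z_j/(1-\mathbf H_{ii})$ at $X_i$. Put $\boldsymbol f=(F(X_j))_j$ and $\epsilon_j=Z_j-F(X_j)$. The error of this estimator at $X_i$ is

$$\frac{(\mathbf H\boldsymbol f-\boldsymbol f)_i+\sum_{j\ne i}\mathbf H_{ij}\epsilon_j}{1-\mathbf H_{ii}}.$$

Given the inputs, the $\epsilon_j$ are independent and centred. Squaring, taking expectations and averaging over $i$ gives

$$\mathcal R_N\le\frac4{N+1}\,\mathbb E\Big[\|\mathbf H\boldsymbol f-\boldsymbol f\|^2+\sum_j(\mathbf H^2)_{jj}\,\varsigma^2(X_j)\Big].$$

The vector $\mathbf H\boldsymbol f$ is the ridge fit to $\boldsymbol f$. Hence $\|\mathbf H\boldsymbol f-\boldsymbol f\|^2\le\sum_j(F-g)(X_j)^2+\bar\psi\|g\|_\flat^2$ for every $g\in\mathcal H_\flat$. Since $(\mathbf H^2)_{jj}\le\mathbf H_{jj}$, this proves (13).

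For (14), split $\mathbf K=\mathbf K'+\mathbf K''$ into the contributions of the levels up to $l$ and beyond $l$. The rank of $\mathbf K'$ is at most $(d+1)^{l+1}$. Weyl's inequalities give $\operatorname{tr}\mathbf H\le\operatorname{rank}\mathbf K'+\operatorname{tr}\mathbf K''/\bar\psi$. Take expectations and divide by $N+1$. □
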